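# Exact Forgetting of In-Context Learning in Multi-Head Linear Transformers Trained on a Fixed Pool of Commuting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can appear during training and later fade. We ask whether this happens in the solvable linear transformer of Mainali and Teixeira, whose tasks share the eigenbasis of the inputs, when its fixed pool of $P$ tasks is not replaced by a population average. We analyze gradient flow on $H$ heads with the model's null blocks held at zero. The dimension $d$ and context length $N$ tend to infinity, $\log d\ll P\ll d\ll H$, and the input covariance has bounded condition number. We prove three results. (1) From a suitably small random initialization, the model first reaches an asymptotically optimal loss on new tasks and stays there for a long time. (2) From almost every initialization, it converges to a limit in which the strongest modes are degraded by an explicit amount. For isotropic inputs, the final test loss is asymptotically the fraction $(\gamma/(1+\gamma))^2$ of the untrained loss, where $\gamma=4H\log(d/P)/(Pd)$. (3) With $H\ge2d^2$, a small orthogonal initialization, and a spectrum with mass near its upper edge, a mode of eigenvalue $s$ is learned at a time proportional to $s^{-2}$. It is abruptly lost at an explicit time proportional to $s^{-1}$.

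## 1. Introduction

A transformer that has learned to solve new tasks from examples in its context can lose that ability as training continues (Singh et al., 2023). In linear regression with a finite pool of training tasks, the network first approaches a general regression algorithm and then specializes to the pool (Panwar et al., 2024; Carroll et al., 2025). A theory of this effect should say when the loss occurs, how much is lost, and how both depend on the size of the model.

Mainali and Teixeira (2025) introduced a linear transformer for vector-valued regression in which all task matrices commute with the input covariance. They describe a mode of eigenvalue $s$ as being learned on a timescale $s^{-2}$, and compare the resulting loss curves with grokking. Their training procedure cycles through $P$ fixed tasks, but their calculation replaces the sum over these tasks by an expectation. We keep the sum, allow many heads, and ask: **does each mode also have a time at which it is forgotten, and which modes survive?**

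The commuting structure supplies a simple mechanism. A task is a vector $\lambda\in\mathbb R^d$ of eigenvalues, and the general algorithm reads $\lambda_a$ from coordinate $a$ of the context. That reading has variance of order $1/N$. If $P\ll d$, then on the pool $\lambda_a$ is also a linear combination of the other eigenvalues, and combining many readings lowers the variance. This shortcut is useless on a new task. It is slow to learn because its benefit is small, and it requires many heads.

In the regime stated in the abstract, we determine the outcome of this competition. Theorem 1 shows that the general algorithm comes first from small initialization. Theorem 2 gives the final state for almost every initialization. Theorem 3 gives sharp forgetting times for very wide, orthogonally initialized models. No regularizer is added to the loss.

### 1.1 Related Work

For population training, linear attention learns preconditioned gradient descent (Ahn et al., 2023; Zhang et al., 2024). Its trajectories can be studied with the methods of Saxe et al. (2014), as in Zhang et al. (2025) and Mainali and Teixeira (2025). Raventós et al. (2023) found a task-diversity threshold empirically. Lu et al. (2025) and Takanami et al. (2026) analyze trained reduced models with finitely many tasks, and the latter identify finite context as an implicit regularizer. Bai and Huang (2026) solve the dynamics of a single head on finitely many examples.

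There are several accounts of transience. Nguyen and Reddy (2025) derive it from an ansatz of independent circuits together with weight decay. Carroll et al. (2025) appeal to a tradeoff between loss and complexity. Turnbull and Simon (2026) explain it without feature learning, by viewing the general solution as a low-degree truncation of the memorizing one. Cagnetta and Christensen (2026) compare the sample sizes that the two strategies need in a topic model. Our results concern the nonconvex flow of the attention weights themselves. We know of no earlier theorem that gives the final test loss of this flow as a function of the number of heads, or a sharp forgetting time for it.

The sharing of limited capacity is studied for heads by Chen et al. (2024) and He et al. (2025), and for neurons by Scherlis et al. (2022). Our proofs borrow four ideas:

- the separation of signal from small residual weights (Stöger and Soltanolkotabi, 2021);
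- second-order arguments for factorized problems (Burer and Monteiro, 2005);
- the geometry of Gaussian polytopes (Gluskin, 1989; Wojtaszczyk, 2010);
- the hyperbolic-sine solution of diagonal networks and its small-initialization limit (Woodworth et al., 2020; Pesme and Flammarion, 2023).

## 2. Model Setup

### 2.1 Architecture

Given examples $(x_n,Wx_n)_{n\le N}$ and a query $x_q$, the prediction is

$$\hat y=\sum_{h=1}^H p^hW\hat\Sigma\,q^hx_q,\qquad \hat\Sigma=\frac1N\sum_{n=1}^Nx_nx_n^\top. \tag{1}$$

Each summand is the predictor of Mainali and Teixeira, with their blocks $p_2,q_1$ renamed $p^h,q^h\in\mathbb R^{d\times d}$. Like them, we hold the null blocks $p_1,q_2$ at zero. All entries of $p^h$ and $q^h$ are trained. We do not assume that these matrices, or $\hat\Sigma$, are diagonal.

### 2.2 Tasks and Training

In the common eigenbasis, inputs are independent $\mathcal N(0,S)$ vectors with $S=\operatorname{diag}(s_1,\dots,s_d)$, and $W=\operatorname{diag}(\lambda)$. Put $\sigma_a=\sqrt{s_a}$. The pool $\lambda^1,\dots,\lambda^P$ is drawn once from $\mathcal N(0,I_d)$.

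The training loss $\mathcal L$ is the mean of $\frac12|\hat y-Wx_q|^2$ over the pool and over fresh inputs. The test loss $\mathcal L_{\rm test}$ uses a fresh task $\lambda\sim\mathcal N(0,I_d)$ instead. The zero predictor has test loss $\frac12\operatorname{Tr}S$. Training is the gradient flow of $\mathcal L$.

Collect the weights across heads into vectors $p_{ai}=(p^h_{ai})_h$ and $q_{ai}=(q^h_{ia})_h$ in $\mathbb R^H$. We consider two initializations of scale $\epsilon$, independent of the pool, and write $\ell=\log(1/\epsilon)$.

- **Gaussian:** all weights are independent $\mathcal N(0,\epsilon^2/H)$.
- **Orthogonal:** $H\ge2d^2$, and the $2d^2$ vectors $p_{ai},q_{ai}$ are orthogonal with length $\epsilon$.

### 2.3 Asymptotic Regime

Throughout, $d\to\infty$, $\kappa\ge1$ is fixed, and

$$1\le s_a\le\kappa,\qquad \frac P{\log d}\to\infty,\qquad\frac Pd\to0,\qquad\frac Hd\to\infty,\qquad N\to\infty. \tag{R}$$

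"With high probability" (w.h.p.) means with probability tending to one. Error terms are uniform over modes and over the stated time intervals, and constants may depend on $\kappa$. Two quantities recur:

$$\theta=\sqrt{\frac{2\log(d/P)}P},\qquad\gamma=\frac{2H\theta^2}d=\frac{4H\log(d/P)}{Pd}.$$

## 3. Theory

**The loss on a fixed pool.** Define

$$u_{ai}=\sigma_ip_{ai},\qquad v_{ai}=\sigma_a\sigma_iq_{ai},\qquad M_{ai,bj}=\langle u_{ai},v_{bj}\rangle.$$

Thus $M=UV^\top$ is a $d^2\times d^2$ matrix of rank at most $H$. Write $k_{ab}=(M_{ai,bi})_{i\le d}$ and $m_a=M_{aa,aa}$. The *gain* $\alpha_a=m_a/\sigma_a$ is the coefficient of $\lambda_ax_{q,a}$ in the context-averaged output $\hat y_a$. Exact regression on new tasks requires $\alpha_a=1$.

The pool enters through the vectors $\phi_i=P^{-1/2}(\lambda_i^\mu)_{\mu\le P}\in\mathbb R^P$ and their Gram matrix $C_{ij}=\langle\phi_i,\phi_j\rangle$. Appendix A shows that

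$$F:=2N\mathcal L=\frac1N\sum_{a,b}|\xi_{ab}|^2+\mathcal V(M), \tag{2}$$

where

$$\xi_{ab}=N\Big(\delta_{ab}\sigma_a\phi_a-\sum_iM_{ai,bi}\phi_i\Big),\qquad \mathcal V(M)=\sum_{a,b,i,j}\big(C_{ii}M_{ai,bj}^2+C_{ij}M_{ai,bj}M_{aj,bi}\big).$$

The first term in (2) is the bias, and the second is the variance due to the finite context. Replacing $C$ by $I$ gives

$$\mathcal L_{\rm test}=\frac12\sum_{a,b}|k_{ab}-\delta_{ab}\sigma_ae_a|^2+\frac1{2N}\Big(\|M\|_F^2+\sum_{a,b}|k_{ab}|^2\Big). \tag{3}$$

Keeping only the terms in $m_a$ and minimizing shows that all weights satisfy $\mathcal L_{\rm test}\ge\operatorname{Tr}S/(N+2)$.

**Emergence of the general algorithm.** A small pool is enough for the flow to attain this bound asymptotically.

**Theorem 1.** *Assume (R) and $10\log(Nd)\le\ell=o(N)$, and use either initialization. There is $c_0=c_0(\kappa)>0$ such that the following hold w.h.p. for*

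$$T_0=c_0N\ell\sqrt{P/\log d}$$

*and each fixed $\eta\in(0,1)$.*

1. *The gain $\alpha_a(t)$ is $o(1)$ for $t\le(1-\eta)\ell/s_a^2$, and is $1+o(1)$ for $(1+\eta)\ell/s_a^2\le t\le T_0$.*
2. *The test loss is $o(d)$ on $[2\ell,T_0]$. On $[2N,T_0]$, both losses equal $(1+o(1))\operatorname{Tr}S/N$.*

The proof is in Appendix B. The $s_a^{-2}$ timescale therefore holds without spectral alignment of the initial weights or averaging over tasks.

**The final state.** Let $z>0$ be the unique solution of

$$\sum_a(\sigma_a-z)_+=\gamma dz, \tag{4}$$

and put $m_a^*=\min(\sigma_a,z)$.

**Theorem 2.** *Assume (R). W.h.p. over the pool, the flow converges from Lebesgue-almost every initialization, and its limit satisfies*

$$\frac1d\sum_a\Big(\alpha_a-\min\Big\{1,\frac z{\sigma_a}\Big\}\Big)^2=o(1),$$

$$\mathcal L_{\rm test}=\frac12\sum_a(\sigma_a-z)_+^2+o(d),\qquad N\mathcal L=\sum_a\sigma_am_a^*+o(d).$$

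*These formulas hold uniformly over all critical points with positive semidefinite Hessian. Each such point has training loss within $o(d/N)$ of the global minimum.*

The proof is in Appendix C. Apart from a vanishing fraction of modes, those below the level $z$ are retained and those above it are clipped to it. The modes that were learned first suffer the most.

**Forgetting times.** Under orthogonal initialization, we can also locate the end of the plateau. Let $\mathcal E_a(t)$ be the contribution of output $a$ to the test loss.

**Theorem 3.** *Assume (R), orthogonal initialization, and $\log(Nd)\ll\ell\ll N$. Suppose that, for every fixed $\beta>0$, the fraction of eigenvalues in $[\kappa-\beta,\kappa]$ has positive lower limit. Set*

$$T_a=\frac{N\ell}{2\kappa s_a}\sqrt{\frac P{2\log(d/P)}}.$$

*For each fixed $\eta\in(0,1)$, w.h.p. and for all $a$,*

$$\mathcal E_a(t)=\begin{cases}s_a/2+o(1),&t\le(1-\eta)\ell/s_a^2,\\ o(1),&(1+\eta)\ell/s_a^2\le t\le(1-\eta)T_a,\\ s_a/2+o(1),&t\ge(1+\eta)T_a.\end{cases}$$

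The proof is in Appendix D. The spectral condition holds for isotropic inputs with $\kappa=1$, and for any limiting spectral distribution whose support reaches $\kappa$.

## 4. Applications to Task Diversity and Model Size

**The pool size needed for lasting ICL.** By (4), $d^{-1}\sum_a(\sigma_a-z)_+=\gamma z$. If $z\le1/2$, this quantity is at least $1/2$. Otherwise it lies between $\gamma/2$ and $\gamma\sqrt\kappa$. Within (R), Theorem 2 thus shows that the final test loss is $o(d)$ if and only if

$$P\gg\frac Hd\log\frac dP.$$

If instead $\gamma\to\infty$, then $z\to0$, and the final test loss is asymptotically that of the zero predictor. Acquiring ICL needs only $P\gg\log d$. Keeping it needs a pool that grows with the number of heads.

**Isotropic inputs.** For $S=I$, equation (4) gives $z=1/(1+\gamma)$. Under the assumptions of Theorem 1 with Gaussian initialization, Theorems 1 and 2 give the following limits.

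| Stage | $2\mathcal L_{\rm test}/d$ | $N\mathcal L/d$ |
|---|---|---|
| Plateau, $2N\le t\le T_0$ | $0$ | $1$ |
| $t=\infty$ | $\big(\gamma/(1+\gamma)\big)^2$ | $1/(1+\gamma)$ |

For example, with $P=\sqrt d$ and $H=d^{3/2}/(2\log d)$, a quarter of the untrained test loss returns. The training loss barely registers this. It falls by $O(d/N)$ after the plateau, while the test loss rises by an amount of order $d$.

## 5. Discussion

The fixed pool gives this model the reverse of grokking: it generalizes early and specializes late. The finite context drives the second stage, and the number of heads limits its extent. Longer contexts postpone the forgetting times of Theorem 3, but $N$ does not appear in the limiting test loss of Theorem 2.

Several restrictions matter. We treat gradient flow with the null blocks frozen, and we do not cover $H=O(d)$, including a single head. The errors vanish in a limit that requires $\log(d/P)\to\infty$, so convergence may be slow. For Gaussian initialization we prove a lower bound on the lifetime of ICL and identify the final state, but we prove no upper bound on the lifetime. Extending Theorem 3 to that initialization, especially at finite $\gamma$, remains open.

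## Appendix A. The Loss and the Task Pool

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Matrix error terms are in operator norm. The vector $k_{-a}$ is $k$ with coordinate $a$ removed.

### A.1 Loss and Gradient

Write $\hat\Sigma=S^{1/2}ZS^{1/2}$ and $x_q=S^{1/2}g$. Then

$$\hat y_a=\sum_{b,i,j}M_{ai,bj}\lambda_iZ_{ij}g_b,$$

and the target is $\sigma_a\lambda_ag_a$. The vector $g$ is standard Gaussian and independent of $Z$. Moreover,

$$\mathbb EZ=I,\qquad\operatorname{Cov}(Z_{ij},Z_{kl})=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N.$$

Averaging the squared error gives (2) and (3).

The matrix $G=\frac12\nabla_MF$ has entries

$$G_{ai,bj}=-\delta_{ij}\langle\phi_i,\xi_{ab}\rangle+C_{ii}M_{ai,bj}+C_{ij}M_{aj,bi}. \tag{5}$$

The flow is

$$\dot p_{ai}=-\frac{\sigma_i}N(GV)_{ai},\qquad\dot q_{ai}=-\frac{\sigma_a\sigma_i}N(G^\top U)_{ai}. \tag{6}$$

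Pairing (5) with $M$ gives

$$F=\sum_a\sigma_a\langle\phi_a,\xi_{aa}\rangle+\langle G,M\rangle. \tag{7}$$

Let $\rho=\max_{i,j}|C_{ij}-\delta_{ij}|$. By Cauchy–Schwarz,

$$\Big|\mathcal V(M)-\|M\|_F^2-\sum_{a,b}|k_{ab}|^2\Big|\le2\rho\|M\|_F^2. \tag{8}$$

### A.2 Geometry of the Pool

**Lemma 4.** *Assume (R), and let $J\subseteq\{1,\dots,d\}$ be deterministic with $\liminf|J|/d>0$. The following hold w.h.p.*

*(a) $\rho=O(\sqrt{\log d/P})=o(1)$.*

*(b) For all $a$ and all $k\in\mathbb R^d$,*

$$\Big|\sum_{i\ne a}C_{ai}k_i\Big|\le(1+o(1))\theta\|k_{-a}\|_1+o(1)|k|.$$

*(c) For all $\xi\in\mathbb R^P$, $k\in\mathbb R^d$ and $\tau\ge0$ such that $|\langle\phi_i,\xi\rangle-k_i|\le\tau$ for every $i\in J$,*

$$|\xi|\le(1+o(1))\tau/\theta+o(1)|k|.$$

*Proof.* Part (a) is Bernstein's inequality with a union bound.

For (b), put $t=\sqrt{2\log(d/P)}$. Given $\phi_a$, we have $C_{ai}=|\phi_a|g_i/\sqrt P$ for $i\ne a$, with independent standard Gaussians $g_i$. Since

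$$\mathbb E(|g_i|-t)_+^2\le\int_0^\infty2xe^{-(t+x)^2/2}dx\le\frac{2e^{-t^2/2}}{t^2},$$

the vector $\big((|g_i|-t)_+\big)_{i\ne a}$ has expected norm at most $\sqrt{P/\log(d/P)}$. Its norm is a 1-Lipschitz function of $g$. By Gaussian concentration, it exceeds this bound by more than $2\sqrt{\log d}$ with probability at most $d^{-2}$. Hence, w.h.p., the vector $\big((|C_{ai}|-|\phi_a|\theta)_+\big)_{i\neq a}$ has norm $o(1)$ for all $a$. This implies (b).

For (c), fix $\eta\in(0,1)$ and define, on the unit sphere,

$$f(\xi)=\Big(\sum_{i\in J}\big(\sqrt P|\langle\phi_i,\xi\rangle|-(1-\eta)t\big)_+^2\Big)^{1/2}.$$

For fixed $\xi$ and large $d$,

$$\mathbb Ef(\xi)^2\ge|J|\,\mathbb P\big(g_1>(1-\eta)t+1\big)\ge P(d/P)^\eta.$$

The variable $f(\xi)$ is a 1-Lipschitz function of a standard Gaussian vector. It therefore has variance at most one and sub-Gaussian tails.

W.h.p. the matrix with rows $\sqrt P\phi_i$ has norm at most $3\sqrt d$, so $f$ is $3\sqrt d$-Lipschitz in $\xi$. Take a $\sqrt{P/d}$-net of the sphere with at most $(3\sqrt{d/P})^P$ points. A union bound gives, w.h.p.,

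$$\min_{|\xi|=1}f(\xi)/\sqrt P\ge(d/P)^{\eta/2}-O\big(\sqrt{\log(d/P)}\big)=:R\to\infty.$$

Now take $\xi,k,\tau$ as in (c). If $\tau\le(1-\eta)\theta|\xi|$, then $|k|\ge R|\xi|$. Otherwise $|\xi|\le\tau/((1-\eta)\theta)$. Letting $\eta\to0$ sufficiently slowly proves (c). ∎

We work on this event from now on.

## Appendix B. Emergence and the Plateau

Call an index $(a,i)$ *diagonal* if $i=a$. Let $p,q,U_D,V_D$ be the $d\times H$ matrices of rows with diagonal indices, and let $Y$ stack $p$ and $q$. Let $\nu$ be the Frobenius norm of all the remaining weights. Since $H/d\to\infty$, both initializations satisfy, w.h.p.,

$$Y(0)Y(0)^\top=\epsilon^2(I+o(1)),\qquad\nu(0)\le2d\epsilon.$$

Write $A=U_DV_D^\top=\operatorname{diag}(m)+E$, where $E$ has zero diagonal. Put $C_D=\operatorname{diag}(C_{aa})$.

### B.1 Control of the Off-Diagonal Weights

Decompose $M=M_0+M_1+M_2$ according to whether an entry has zero, one or two non-diagonal indices. Let $G_0$ be (5) evaluated at $M_0$. Its block on diagonal indices is

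$$G_0^D=C_D\big(\operatorname{diag}((N+2)m_a-N\sigma_a)+E\big). \tag{9}$$

Its only other nonzero entries are

$$(G_0)_{ai,ai}=-N(\sigma_a-m_a)C_{ai}\quad(i\ne a),\qquad(G_0)_{ab,ba}=C_{ab}E_{ab}\quad(a\ne b).$$

These form a diagonal matrix plus a weighted permutation matrix. The norm of their sum is at most $\rho(N\max_a|\sigma_a-m_a|+\|E\|)$. The mixed blocks of $G_0$ vanish.

We have $G=G_0+\mathcal H(M_1+M_2)$, where $\mathcal H$ is half the Hessian of $F$ in $M$. This operator is positive semidefinite and has norm $O(Nd)$. Differentiating the loss under a rescaling of the off-diagonal weights gives

$$\frac12\frac{d}{dt}\nu^2=-\frac1N\langle G,M_1+2M_2\rangle.$$

Here $\langle G_0,M_1\rangle=0$, and completing the square gives

$$\langle\mathcal H(M_1+M_2),M_1+2M_2\rangle\ge-\tfrac14\langle\mathcal HM_2,M_2\rangle.$$

Consequently,

$$\dot\nu\le O\Big(\rho\max_a|\sigma_a-m_a|+\frac{\rho\|E\|}N+d\nu^2\Big)\nu. \tag{10}$$

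Since $\mathcal HM_0$ has zero mixed blocks for every $M_0$, symmetry of $\mathcal H$ shows that $\mathcal HM_1$ vanishes on the block of diagonal indices. Thus, while $\|Y\|=O(1)$ and $\nu\le1$, equation (6) gives

$$\dot U_D=-\frac1NSG_0^DV_D+O(d\nu^2),\qquad\dot V_D=-\frac1NS^2(G_0^D)^\top U_D+O(d\nu^2). \tag{11}$$

In the same range,

$$F(M)=F(M_0)+O(Nd\nu^2),\qquad F(M_0)=\sum_aC_{aa}\Big(N(\sigma_a-m_a)^2+2m_a^2+\sum_bE_{ab}^2\Big). \tag{12}$$

Equation (12) also holds for $2N\mathcal L_{\rm test}$, with $C=I$.

### B.2 Growth Until Time $2\ell$

Let $g_a=s_a^2C_{aa}(1-\alpha_a)$ and $g=\operatorname{diag}(g_a)$, noting that $\alpha_a=s_a\langle p_{aa},q_{aa}\rangle$. By (9) and (11), $\dot p=gq$ and $\dot q=gp$, up to two kinds of error:

- terms $N^{-1}DpB$ or $N^{-1}DqB$, with $D$ diagonal and $\|D\|,\|B\|=O(1)$;
- a term $O(d\nu^2)$.

Put $\Gamma=\int_0^tg$ and $X^\pm=\epsilon^{-1}e^{-\Gamma}(p\pm q)/\sqrt2$. Diagonal matrices commute with $\Gamma$, so

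$$\dot X^+=R^+,\qquad\dot X^-=-2gX^-+R^-,$$

$$\|R^\pm\|=O\Big(\frac{\|X^+\|+\|X^-\|}N+\frac{\|e^{-\Gamma}\|d\nu^2}\epsilon\Big).$$

Consider the maximal initial interval in $[0,2\ell]$ on which

$$\|X^+-X^+(0)\|\le0.01,\qquad\|X^--e^{-2\Gamma}X^-(0)\|\le0.01,\qquad\nu\le\epsilon^{3/4}. \tag{13}$$

Set $b_a=s_a\epsilon^2e^{2\Gamma_a}/2$ and $\beta_a=|X_a^+|^2-|X_a^-|^2$. Then $\alpha_a=\beta_ab_a$, and exactly

$$\dot b_a=2s_a^2C_{aa}\,b_a(1-\beta_ab_a). \tag{14}$$

By (13), $\beta_a\le2$, so $b_a$ increases whenever it is below $1/2$. In particular $\Gamma_a\ge0$. When $b_a\ge\epsilon$, we have $e^{-2\Gamma_a}=O(\epsilon)$ and hence $\beta_a\ge1/2$. Therefore $b_a\le2$, and $b_a(t)\ge b_a(t')/4$ for $t\ge t'$.

It follows that $X^\pm$, $Y$ and $e^{-2(\Gamma(t)-\Gamma(t'))}$ are bounded. Equation (10) gives $\nu\le2d\epsilon\,e^{o(\ell)}\le\epsilon^{0.8}$. Also,

$$\int\|R^\pm\|=O(\ell/N+d\ell\epsilon^{1/2})=o(1).$$

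By variation of constants, the first two bounds in (13) improve to $o(1)$. Hence (13) holds up to time $2\ell$.

We now have $\beta_a=1+o(1)$ whenever $b_a\ge\epsilon$, and $\beta_a=O(1)$ always. Compare (14) with a logistic equation started at $s_a\epsilon^2/2$. This gives $\alpha_a=o(1)$ before $(1-\eta)\ell/s_a^2$, and $\alpha_a,b_a=1+o(1)$ from $(1+\eta)\ell/s_a^2$ to $2\ell$.

At time $2\ell$, we have $X^-=o(1)$ and $X^+X^{+\top}=I+o(1)$. Therefore

$$U_DU_D^\top=I+o(1),\qquad V_DV_D^\top=S+o(1),\qquad A=S^{1/2}+o(1). \tag{15}$$

### B.3 Persistence Until Time $T_0$

Put

$$\Delta=\operatorname{diag}\Big(m_a-\frac{N\sigma_a}{N+2}\Big),\qquad\omega=\|\Delta\|+\frac{\|E\|}N.$$

Fix a small constant $\eta_0>0$. Consider the maximal initial interval in $[2\ell,T_0]$ on which

$$\|U_DU_D^\top-I\|\le\eta_0,\qquad\|V_DV_D^\top-S\|\le\eta_0,\qquad\nu\le\epsilon^{1/2}. \tag{16}$$

By (9) and (11),

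$$\dot\Delta=-2S^2\Delta+R_1,\qquad\dot E_{ab}=-\frac{s_b(s_a+s_b)}NE_{ab}+(R_2)_{ab},$$

where $\|R_1\|+\|R_2\|=O(\eta_0\omega+d\epsilon)$, with a constant independent of $\eta_0$.

The second linear equation propagates $E$ by entrywise multiplication with $\psi_t(s_a,s_b)$, where $\psi_t(x,y)=e^{-ty(x+y)/N}$. The identity

$$\psi_t(x,y)=\psi_t(1,y)+\int_1^\kappa\mathbf 1_{r\le x}\,\partial_1\psi_t(r,y)\,dr$$

expresses this map through left and right multiplications by diagonal matrices. It therefore multiplies operator norms by at most $(1+\kappa^2t/N)e^{-2t/N}$, whose integral over $t\ge0$ is $O(N)$.

Integrating the variation-of-constants formulas and using (15), we obtain

$$\int\omega\le o(1)+O(\eta_0)\int\omega+O(d\epsilon T_0).$$

Since $d\epsilon T_0=o(1)$, a small enough $\eta_0$ gives $\int\omega=o(1)$. By (11), $U_D$ and $V_D$ then move by only $o(1)$.

Finally, $\max_a|\sigma_a-m_a|\le\|\Delta\|+O(1/N)$. Hence (10) gives

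$$\nu\le\epsilon^{0.8}\exp\big(O(\rho T_0/N)+o(1)\big)\le\epsilon^{0.6}$$

if $c_0$ is small enough. All bounds in (16) have improved, so (15) and (16) hold through $T_0$. With (12), this proves part 1 of Theorem 1 and the bound $\mathcal L_{\rm test}=o(d)$.

Because $\int\omega=o(1)$, there is a time $t_2\in[2\ell,2\ell+N]$ with $\omega(t_2)=o(1/N)$. At that time

$$m_a=\sigma_a+O(1/N)\quad\text{for all }a,\qquad\nu^2\le\epsilon, \tag{17}$$

so $F=2\operatorname{Tr}S+o(d)$ by (12). The training loss is nonincreasing. On $[t_2,T_0]$, equations (12) and (15) give $F\ge2\operatorname{Tr}S-o(d)$, and they show that the two losses have ratio $1+o(1)$. Since $t_2\le2N$, part 2 follows. ∎

## Appendix C. The Final State

Let $F^*=2\sum_a\sigma_am_a^*$. Equation (4) gives

$$|m^*|^2+\gamma dz^2=F^*/2=O(d). \tag{18}$$

### C.1 Convergence

By (8), $M$ is bounded along the flow. Let $\mathsf P,\mathsf Q$ be the $d^2\times H$ matrices with rows $p_{ai},q_{ai}$. The loss depends only on $\mathsf P\mathsf Q^\top$, a fixed diagonal rescaling of $M$. Hence $B=\mathsf P^\top\mathsf P-\mathsf Q^\top\mathsf Q$ is conserved. The identity

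$$\|\mathsf P^\top\mathsf P\|_F^2=\|\mathsf P\mathsf Q^\top\|_F^2+\langle\mathsf P^\top\mathsf P,B\rangle$$

shows that the weights are bounded.

We use two standard facts. A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984). For a smooth function, the initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set (see Lee et al., 2019, and Bah et al., 2022, for flows). It thus suffices to analyze critical points with positive semidefinite Hessian.

### C.2 An Upper Bound at Every Such Point

Let $\tau$ be the $(H-2d)$-th largest singular value of $M$, taken to be zero if there is none. We claim that

$$|G_{ai,ai}|\le(1+2\rho)\tau\qquad\text{for all }a,i. \tag{19}$$

First suppose $\operatorname{rank}M<H$. Then one factor, say $U$, annihilates a unit vector $\zeta\in\mathbb R^H$. Perturb $U$ by $tx\zeta^\top$ and $V$ by $tRy\zeta^\top$. The coefficient of $t^2$ in $F$ is $2R\,x^\top Gy$ plus a term independent of $R$. It is nonnegative for all real $R$, so $G=0$.

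Now suppose $\operatorname{rank}M=H$. The change $(U,V)\mapsto(UT,VT^{-\top})$, with $T$ invertible, preserves the loss and the second-order conditions. We may therefore assume that $U^\top U=V^\top V$ is the diagonal matrix of singular values of $M$, in decreasing order.

Fix $a,i$. In the span of the last $2d+1$ coordinates, choose a unit vector $\zeta$ orthogonal to the $2d$ vectors $u_{bi},v_{bi}$, $b\le d$. Then $|U\zeta|^2,|V\zeta|^2\le\tau$. Perturb $U$ by $te_{ai}\zeta^\top$ and $V$ by $\pm te_{ai}\zeta^\top$. The first-order change in $M$ is

$$X=e_{ai}(V\zeta)^\top\pm(U\zeta)e_{ai}^\top.$$

By the choice of $\zeta$, every entry $X_{bj,b'j}$ vanishes, and $\|X\|_F^2\le2\tau$. So $X$ does not affect the bias term, and the coefficient of $t^2$ in $F$ is $\pm2G_{ai,ai}+\mathcal V(X)$. It is nonnegative for both signs. Now (8) proves (19).

Put $w_a=\langle\phi_a,\xi_{aa}\rangle$. By (5),

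$$G_{ai,ai}=-\langle\phi_i,\xi_{aa}\rangle+2C_{ii}M_{ai,ai}.$$

The case $i=a$ of (19), and Lemma 4(c) applied to all $i$, give

$$w_a=2C_{aa}m_a+O(\tau),\qquad w_a\le(1+o(1))\frac\tau\theta+o(1)|k_{aa}|. \tag{20}$$

The squares of the $d$ largest singular values of $M$ sum to at least $|m|^2$, and the next $H-3d$ singular values are at least $\tau$. Hence (8) implies

$$2|m|^2+(H-3d)\tau^2\le(1+o(1))F. \tag{21}$$

At a critical point $\langle G,M\rangle=0$, so (7) gives $F=\sum_a\sigma_aw_a$. By (20) and (21), $F=O(\sqrt{dF})$. Thus $F=O(d)$, $H\tau^2=O(d)$, $\tau=o(1)$, and $\sum_a|k_{aa}|=O(d)$.

Split $\sigma_a=m_a^*+(\sigma_a-z)_+$. Use the first relation in (20) on the first part and the second relation on the second part. By (4) and $\gamma d=2H\theta^2$,

$$F\le2\langle m^*,m\rangle+2\big(z\sqrt{\gamma d}\big)\big(\tau\sqrt{H/2}\big)+o(d).$$

Cauchy–Schwarz, (18) and (21) give $F\le\sqrt{F^*F}+o(d)$. Therefore

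$$F\le F^*+o(d). \tag{22}$$

### C.3 A Lower Bound for All Weights

Take any $M$ of rank at most $H$ with $F=O(d)$. Let $M'$ be its principal submatrix on non-diagonal indices, and put $K'=\sum_{a,b}|k_{ab}|^2-|m|^2\ge0$.

The inequality $|\xi_{aa}-2m_a^*\phi_a|^2\ge0$, together with $N\to\infty$ and $\rho\to0$, gives

$$\frac1N\sum_a|\xi_{aa}|^2\ge4\langle m^*,\sigma-m\rangle-4\sum_am_a^*\sum_{i\ne a}C_{ai}M_{ai,ai}-o(d).$$

The sum of the absolute diagonal entries of $M'$ is at most its nuclear norm, which is at most $\sqrt H\|M'\|_F$. By Lemma 4(b), $m_a^*\le z$ and (18), the double sum is at most

$$(1+o(1))z\theta\sqrt H\|M'\|_F+o(d)=z\sqrt{\gamma d/2}\,\|M'\|_F+o(d).$$

By (8), $\mathcal V(M)\ge2|m|^2+\|M'\|_F^2+K'-o(d)$. Add the two bounds and complete the squares in $m$ and $\|M'\|_F$:

$$\begin{aligned}F&\ge4\langle m^*,\sigma\rangle-2|m^*|^2-2\gamma dz^2+2|m-m^*|^2+K'-o(d)\\&=F^*+2|m-m^*|^2+K'-o(d).\end{aligned}\tag{23}$$

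At the critical points of C.2, inequalities (22) and (23) force $F=F^*+o(d)$ and $|m-m^*|^2+K'=o(d)$. They also show that no weights have $F$ smaller by more than $o(d)$. Finally, (3) gives

$$\mathcal L_{\rm test}=\tfrac12|m-\sigma|^2+\tfrac12K'+O(d/N)=\tfrac12|m^*-\sigma|^2+o(d).$$

This proves Theorem 2. ∎

## Appendix D. Forgetting Times

### D.1 Exact Reduction

If $M$ is diagonal, then so is $G$, by (5). Under orthogonal initialization, (6) therefore has a solution in which every pair $(p_{ai},q_{ai})$ stays in its initial plane. By uniqueness, this is the flow.

Fix an output $a$, and write $k_i=M_{ai,ai}$ and $\xi=\xi_{aa}$. Solving (6) in each plane gives

$$k_i=s_i\sigma_a\epsilon^2\sinh(2s_i\sigma_a\Psi_i),\qquad\Psi_i(t)=\frac1N\int_0^t\big(\langle\phi_i,\xi\rangle-2C_{ii}k_i\big). \tag{24}$$

The outputs evolve independently, and each

$$F_a=\frac{|\xi|^2}N+2\sum_iC_{ii}k_i^2$$

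is nonincreasing. By (3), $\mathcal E_a=\frac12|k-\sigma_ae_a|^2+|k|^2/N$.

Appendix B shows that $k=\alpha_a\sigma_ae_a+o(1)$ is bounded up to the time $t_2=o(T_a)$. Theorem 1 thus proves the assertions up to $t_2$. By (17) and monotonicity,

$$F_a(t)\le2s_a+o(1)\qquad(t\ge t_2). \tag{25}$$

In particular, $|k|=O(1)$ at all times.

Recall that $T_a=N\ell/(2\kappa s_a\theta)$. For $t\le2T_a$, put

$$\bar\xi=T_a^{-1}\int_0^t\xi,\qquad\bar k=T_a^{-1}\int_0^tk,$$

so that $|\bar k|=O(1)$. Boundedness of $k_i$ in (24) implies $|\Psi_i|\le(1+o(1))\ell/(s_i\sigma_a)$. Equivalently,

$$\big|\langle\phi_i,\bar\xi\rangle-2C_{ii}\bar k_i\big|\le(1+o(1))\,2\sigma_a\theta\,\frac\kappa{s_i}.$$

Apply Lemma 4(c) to the indices with $s_i$ within a fixed distance of $\kappa$, and then let that distance tend to zero slowly. Together with the case $i=a$, this gives

$$|\bar\xi|\le2\sigma_a+o(1),\qquad\langle\phi_a,\bar\xi\rangle=2\bar k_a+o(1). \tag{26}$$

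### D.2 Retention Before $T_a$

For $t\ge t_2$, let $\beta=\sigma_a-k_a$. By (25),

$$\beta\ge-o(1),\qquad|k_{-a}|^2\le2\sigma_a\beta+o(1),\qquad|\xi|/N=o(1). \tag{27}$$

The last relation gives $\sum_{i\ne a}C_{ai}k_i=\beta+o(1)$. Hence $\theta\|k\|_1\ge\beta-o(1)$ by Lemma 4(b).

By (24), $k_i\Psi_i\ge0$. Since $\ell\gg\log d$, every coordinate with $|k_i|\ge1/d$ has $|\Psi_i|\ge(1-o(1))\ell/(\kappa\sigma_a)$. Therefore

$$\frac N{T_a}\sum_ik_i\Psi_i\ge(1-o(1))\,2\sigma_a\theta(\|k\|_1-1)\ge2\sigma_a\beta-o(1).$$

On the other hand, $\sum_ik_i\phi_i=\sigma_a\phi_a-\xi/N$. Equations (24), (26) and (27) then give

$$\frac N{T_a}\sum_ik_i\Psi_i=2\beta\bar k_a-2\langle k_{-a},\bar k_{-a}\rangle+o(1).$$

Use the time variable $r=t/T_a$, and put $B(r)=\sqrt{\beta_+}$ and $I(r)=\int_{t_2/T_a}^rB$. By (27),

$$\bar k_a\le\sigma_ar+o(1),\qquad|k_{-a}|\le\sqrt{2\sigma_a}\,B+o(1),\qquad|\bar k_{-a}|\le\sqrt{2\sigma_a}\,I+o(1).$$

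Comparing the two estimates for $\sum_ik_i\Psi_i$ yields

$$(1-r)B^2\le2BI+o(1).$$

For $r\le1-\eta$, this implies $B\le2I/\eta+o(1)$. Grönwall's inequality gives $B=o(1)$. By (27), $k=\sigma_ae_a+o(1)$ on $[t_2,(1-\eta)T_a]$, so $\mathcal E_a=o(1)$ there.

### D.3 Loss After $T_a$

The part of (7) belonging to output $a$ is

$$F_a=\sigma_a\langle\phi_a,\xi\rangle-N\sum_ik_i\dot\Psi_i.$$

By (24),

$$\int_0^tk_i\dot\Psi_i=\frac{\epsilon^2}2\big(\cosh(2s_i\sigma_a\Psi_i)-1\big)\ge0.$$

With (26), it follows that

$$\frac1{T_a}\int_0^{(1+\eta)T_a}F_a\le2s_a+o(1).$$

For any fixed $\eta'\in(0,1)$, D.2 shows that $F_a\ge2s_a-o(1)$ on $[t_2,(1-\eta')T_a]$. Since $F_a$ is nonnegative and nonincreasing,

$$2s_a(1-\eta')+\eta F_a\big((1+\eta)T_a\big)\le2s_a+o(1).$$

Letting $\eta'\to0$ gives $F_a=o(1)$ at time $(1+\eta)T_a$, and hence at all later times. Thus $k=o(1)$ and $\mathcal E_a=s_a/2+o(1)$ from that time on. This proves Theorem 3. ∎
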